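\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\ve}{\varepsilon}
\newcommand{\bve}{\boldsymbol{\varepsilon}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\renewcommand{\hat}{\widehat}

\title{A Short Proof of the Convergence Rate of Gram--Schmidt Forward Regression in Ultra-High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Gao, Jiang and Tsay showed that, under weak sparsity, $m$ steps of Gram--Schmidt forward regression give a prediction error of order $m^{-1}+m\log p/n$, uniformly over $m\le K_n=O((n/\log p)^{1/2})$. We give a short, self-contained proof. A classical greedy inequality bounds the in-sample error, and one comparison of the sample and population quadratic forms turns this into a bound on the prediction error. The argument needs no population version of the algorithm, no uniform approximation of the selection scores, and no inverse of a sample covariance matrix. It also gives more: the errors need only a finite variance, and $K_n$ may be $o((n/\log p)^{4/7})$. Sure screening and consistency of the ratio rule for the model size follow from the same estimates.
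\end{abstract}

\section{Introduction}

Consider the linear model
\begin{equation}\label{model}
y_t=\sum_{j=1}^{p}\beta_jx_{tj}+\ve_t,\qquad t=1,\dots,n,
\end{equation}
where $p=p_n$ may be far larger than $n$. Forward regression (\citealp{wang}) and the orthogonal greedy algorithm (OGA; \citealp{inglai}) fit this model by adding one predictor at a time and refitting by least squares. \citet{chen} study Gram--Schmidt forward regression (GSFR), which scores each candidate after orthogonalizing it against the predictors already chosen. Their main theorem bounds the prediction error along the whole path by $O_p(m^{-1}+m\log p/n)$.

Their proof follows the scheme that \citet{inglai} devised for OGA, which also underlies the population risk bounds of \citet{ing} and \citet{stank}. One first shows that the sample scores approximate population scores, uniformly over all small subsets of predictors. One then distinguishes two cases according to the size of the population scores. In the main case the sample path is a weak greedy path for the population problem, and for GSFR a theorem of \citet{borodin} applies. Finally, the estimation error is bounded separately through the inverses of sample covariance submatrices. In \citet{chen} these steps rest on four lemmas quoted from earlier work.

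A second approach runs the greedy argument directly on the observed response. \citet{barron} do this for bounded responses and a truncated estimator. \citet{sancetta} obtains the above rate for OGA by empirical process methods, when the predictors are bounded or $p$ grows polynomially. These results do not cover the setting of \citet{chen}. There the estimator is not truncated, $\log p=o(n)$ is the only growth condition, and the predictors are sub-Gaussian individually but not necessarily jointly.

We take the second approach and show that it can be completed by elementary means. First, we prove the theorem of \citet{chen} from four short lemmas, all proved here. The two probabilistic lemmas do not refer to the algorithm or to any projection. Second, the proof allows heavier-tailed errors and longer paths, and it covers OGA without change. Third, we derive the other two theorems of \citet{chen} from the same estimates.

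Most of the ingredients are known. Lemma~\ref{lem:greedy} and its proof are those of \citet[Theorem~2.3]{barron}, adapted to the GSFR score. Lemma~\ref{lem:l1} is a variant of the uniform Baxter inequality of \citet{ing}. We combine them through the basic inequality familiar from the Lasso (\citealp{brt}), which \citet{kozbur} also uses for forward selection. The remaining step is the comparison of quadratic forms in Lemma~\ref{lem:cov}. It relies on Maurey's sampling method (\citealp{pisier}), which \citet{rv} applied to restricted isometries. Related comparisons, some with sharper remainders under other hypotheses, appear in \citet{bmn}, \citet{oliveira} and \citet{kc}; Oliveira, too, averages an exponential bound over a randomized coefficient vector. What keeps our derivation short is the use of two independent Maurey samples. They reproduce a quadratic form without bias, so neither chaining nor truncation is needed.

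Section~\ref{sec:method} recalls the procedure, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} concludes. The proofs are in the Supplementary Material below, whose Section~\ref{app:A} contains the entire proof of the main theorem.

\section{Methodology}\label{sec:method}

The pairs $(\ve_t,\bx_t)$, with $\bx_t=(x_{t1},\dots,x_{tp})'$, are i.i.d.\ with mean zero, and $\ve_t$ is independent of $\bx_t$. Let $\bx$ be a copy of $\bx_1$ independent of the sample, and let $y(\bx)=\beta'\bx$. As in the analysis of \citet{chen}, the predictors are scaled so that $E(x_j^2)=1$, with the coefficients rescaled accordingly. Centering by sample means is treated in Remark~\ref{rem:center}.

Write \eqref{model} as $\bY=\bX\beta+\bve$, and let $\bX_j$ be the $j$th column of $\bX$. For $a,b\in\R^n$ and $v\in\R^p$, put
\[
\ip{a}{b}=\frac{a'b}{n},\quad \|a\|_n^2=\ip{a}{a},\quad \Sigma=E(\bx\bx'),\quad \hat\Sigma=\frac{\bX'\bX}{n},\quad \|v\|_\Sigma^2=v'\Sigma v .
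\]
The coordinate vectors of $\R^p$ are $e_1,\dots,e_p$, and a vector is $k$-sparse if it has at most $k$ nonzero entries. Throughout,
\[
\tau_n=(\log p_n/n)^{1/2}.
\]
The letters $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $n$, on $m$, or on the vectors under discussion.

\subsection{Gram--Schmidt Forward Regression}

Start from $\hat J_0=\emptyset$. Given $\hat J_m$, let $\hat\beta_m\in\R^p$ be a least squares coefficient vector supported on $\hat J_m$, and let $r_m=\bY-\bX\hat\beta_m$. Let $\bX_{j;m}^\perp$ be the residual of $\bX_j$ after projection onto the columns indexed by $\hat J_m$. GSFR sets $\hat J_{m+1}=\hat J_m\cup\{\hat j_{m+1}\}$, where $\hat j_{m+1}$ maximizes the absolute value of
\begin{equation}\label{score}
\hat\mu_{m,j}=\frac{\ip{r_m}{\bX_{j;m}^\perp}}{\|\bX_{j;m}^\perp\|_n+\rho_1\tau_n}
=\frac{\ip{r_m}{\bX_j}}{\|\bX_{j;m}^\perp\|_n+\rho_1\tau_n}.
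\end{equation}
Here $\rho_1\ge0$ is a constant, the score is zero when $\bX_{j;m}^\perp=0$, and ties are broken arbitrarily. The prediction after $m$ steps is $\hat y_m(\bx)=\hat\beta_m'\bx$. With $d_m=\hat\beta_m-\beta$, we have
\begin{equation}\label{risk}
E\big[\{y(\bx)-\hat y_m(\bx)\}^2\mid y_1,\bx_1,\dots,y_n,\bx_n\big]=\|d_m\|_\Sigma^2,
\qquad r_m=\bve-\bX d_m .
\end{equation}

\subsection{The Model Size Selection Rule}

The algorithm is run for $K_n$ steps. Let $N_n=\{j:\beta_j\ne0\}$. Let $\tilde k_n$ be the least $k\in\{1,\dots,K_n\}$ with $N_n\subseteq\hat J_k$, or $K_n$ if there is none. Write $G_m=(\|r_{m-1}\|_n^2-\|r_m\|_n^2)^{1/2}$. \citet{chen} estimate $\tilde k_n$ by
\[
\hat k_n=\arg\min_{1\le m\le K_n-1}\hat\triangle_m,\qquad
\hat\triangle_m=\frac{G_{m+1}+h_n}{G_m+h_n},\qquad h_n=\rho_2\,n^{-1.5\gamma-\ve_0},
\]
where $\rho_2>0$ is a constant and $\gamma,\ve_0$ are those of Assumption~\ref{a6} below.

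\section{Theoretical Properties}\label{sec:theory}

We work under the following conditions.

\begin{assumption}\label{a1}
$p_n\to\infty$ and $\log p_n=o(n)$.
\end{assumption}

\begin{assumption}\label{a2}
$\sup_n E(\ve_1^2)<\infty$.
\end{assumption}

\begin{assumption}\label{a3}
For some constants $s_1,L>0$ and all large $n$, $\max_jE\exp(s_1x_j^2)\le L$.
\end{assumption}

\begin{assumption}\label{a4}
For some constant $B>0$ and all $n$, $\|\beta\|_1\le B$.
\end{assumption}

\begin{assumption}\label{a5}
Let $\Gamma(J)=(\Sigma_{jk})_{j,k\in J}$ and $g_i(J)=(\Sigma_{ji})_{j\in J}$. For some constants $\delta,M>0$, all large $n$, and all $J$ with $1\le\sharp(J)\le K_n$,
\[
\text{\rm(a)}\ \ \lambda_{\min}(\Gamma(J))>\delta,\qquad\qquad
\text{\rm(b)}\ \ \|\Gamma^{-1}(J)g_i(J)\|_1<M\ \text{ for all } i\notin J .
\]
\end{assumption}

These are Assumptions 1--5 of \citet{chen}, except that their Assumption 2 requires an exponential moment. One arXiv version of their paper also takes $\log p_n=O(n^\zeta)$ with $\zeta<1$ and $K_n\asymp(n/\log p_n)^{1/2}$; we need neither restriction. The following result contains their Theorem 1.

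\begin{theorem}\label{thm1}
Let Assumptions \ref{a1}--\ref{a5} hold, with $K_n\to\infty$ and $K_n=o((n/\log p_n)^{4/7})$. Then GSFR satisfies
\[
\max_{1\le m\le K_n}\frac{E\big[\{y(\bx)-\hat y_m(\bx)\}^2\mid y_1,\bx_1,\dots,y_n,\bx_n\big]}{m^{-1}+n^{-1}m\log p_n}=O_p(1).
\]
In particular, this holds when $K_n=O((n/\log p_n)^{1/2})$.
\end{theorem}

\begin{remark}
The proof bounds $\|d_m\|_\Sigma^2$ by twice the in-sample error plus a remainder proportional to $\|d_m\|_1^2$. The remainder can be absorbed if its coefficient is small compared with $1/K_n$. The usual entrywise bound on $\hat\Sigma-\Sigma$ gives a coefficient of order $\tau_n$, which suffices only when $K_n\tau_n$ is below a small constant; \citet[Theorem~2.1]{ing} imposes a restriction of this kind. Entrywise information alone cannot control larger submatrices, since subtracting $1/K$ from every entry of the $K\times K$ identity makes it singular. Lemma~\ref{lem:cov} gives a coefficient of order $\tau_n^{8/7}$. This covers every constant in $K_n=O(\tau_n^{-1})$ and accounts for the exponent $4/7$, which we do not claim is sharp.
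\end{remark}

\begin{remark}
The selection rule enters only through inequality \eqref{gain}. The OGA score $\ip{r_m}{\bX_j}/\|\bX_j\|_n$ satisfies it as well, so the same proof gives the convergence rate of \citet{inglai}.
\end{remark}

The results on variable selection require a lower bound on the signal.

\begin{assumption}\label{a6}
$N_n\ne\emptyset$, and for some $\gamma,\ve_0>0$ we have $n^{1.5\gamma+\ve_0}\tau_n\to0$ and $\liminf_n n^\gamma\beta_{\min}^2>0$, where $\beta_{\min}=\min_{j\in N_n}|\beta_j|$.
\end{assumption}

The next two statements are Theorems 2 and 3 of \citet{chen}, under our weaker condition on the errors.

\begin{theorem}\label{thm2}
Let Assumptions \ref{a1}--\ref{a6} hold, with $K_n/n^\gamma\to\infty$ and $K_n=O((n/\log p_n)^{1/2})$. Then $P(N_n\subseteq\hat J_{K_n})\to1$.
\end{theorem}

\begin{theorem}\label{thm3}
Under the conditions of Theorem~\ref{thm2}, $P(\hat k_n=\tilde k_n)\to1$.
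\end{theorem}

Assumption~\ref{a5}(b) is used only once in the proof of Theorem~\ref{thm1}. A slightly longer argument at that point removes it.

\begin{proposition}\label{prop}
Theorems \ref{thm1} and \ref{thm2} remain true without Assumption~\ref{a5}(b).
\end{proposition}

\section{Conclusion}\label{sec:conc}

The convergence rate of GSFR can be established without knowing how closely the sample scores follow their population counterparts. It is enough that each step lowers the residual sum of squares by a definite amount, and that the sample quadratic form controls the population one up to a small $\ell_1$ remainder. Independence across observations is used only in Lemmas \ref{lem:cov} and \ref{lem:noise}. The proof of Theorem~\ref{thm1} therefore applies to any sampling scheme for which those two bounds are available.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem \ref{thm1}}\label{app:A}

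Throughout, $n$ is large. Note that $\tau_n\to0$ by Assumption~\ref{a1}.

\subsection{Supporting lemmas}

\begin{lemma}\label{lem:cov}
With probability at least $1-1/p$,
\begin{equation}\label{cov}
\big|\,\|\bX v\|_n^2-\|v\|_\Sigma^2\,\big|\le\tfrac12\|v\|_\Sigma^2+C\tau_n^{8/7}\|v\|_1^2\qquad\text{for all }v\in\R^p .
\end{equation}
\end{lemma}

\begin{proof}
Fix an integer $q\ge1$ and a number $\theta\in(0,s_1/2]$; the constants below depend on neither. By convexity and Assumption~\ref{a3}, $E\exp\{s_1(u'\bx)^2\}\le L$ whenever $\|u\|_1\le1$.

\emph{A finite set.} Let $\mathcal U$ be the set of averages of $q$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, with repetitions allowed. For $u,w\in\mathcal U$, the variable $Z=(u'\bx)(w'\bx)$ satisfies $2|Z|\le(u'\bx)^2+(w'\bx)^2$, so $Ee^{s_1|Z|}\le L$. Since $e^z\le1+z+z^2/2+|z|^3e^{|z|}$,
\[
\log Ee^{\theta Z}\le\theta EZ+\tfrac12\theta^2EZ^2+C\theta^3 .
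\]
Now $u'\hat\Sigma w$ is an average of $n$ independent copies of $Z$. Markov's inequality for $\exp(n\theta\,u'\hat\Sigma w)$ shows that $u'(\hat\Sigma-\Sigma)w$ exceeds the right side of \eqref{net} below with probability at most $p^{-5q}$. There are at most $(2p)^{2q}\le p^{4q}$ pairs, and $\mathcal U=-\mathcal U$. Hence, with probability at least $1-1/p$,
\begin{equation}\label{net}
|u'(\hat\Sigma-\Sigma)w|\le\frac\theta2E\{(u'\bx)^2(w'\bx)^2\}+C\theta^2+\frac{5q\tau_n^2}{\theta}\qquad\text{for all }u,w\in\mathcal U .
\end{equation}

\emph{Averaging.} Fix a sample satisfying \eqref{net}. By homogeneity, take $\|v\|_1=1$. Consider the random vector that equals $\operatorname{sign}(v_j)e_j$ with probability $|v_j|$; its mean is $v$. Let $u$ and $w$ be independent, each the average of $q$ independent copies of this vector, and let $E_*$ denote expectation over $(u,w)$. With $f=v'\bx$ and $V=\sum_j|v_j|x_j^2$,
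\[
E_*\{u'(\hat\Sigma-\Sigma)w\}=v'(\hat\Sigma-\Sigma)v,\qquad E_*(u'\bx)^2=E_*(w'\bx)^2\le f^2+V/q .
\]
The $E_*$-mean of the first term on the right of \eqref{net} is therefore at most
\[
\frac\theta2E(f^2+V/q)^2\le\theta Ef^4+\frac{\theta EV^2}{q^2}\le\frac12Ef^2+\frac{\theta^2}2Ef^6+\frac{\theta EV^2}{q^2}.
\]
Here $Ef^2=\|v\|_\Sigma^2$, $Ef^6\le C$ and $EV^2\le\max_jEx_j^4\le C$. Applying $E_*$ to \eqref{net} thus gives
\[
|v'(\hat\Sigma-\Sigma)v|\le\tfrac12\|v\|_\Sigma^2+C\big(\theta^2+\theta/q^2+q\tau_n^2/\theta\big).
\]
Take $\theta=\tau_n^{4/7}$ and $q=\lceil\tau_n^{-2/7}\rceil$. Each term in parentheses is then at most $2\tau_n^{8/7}$.
\end{proof}

\begin{lemma}\label{lem:noise}
If $a\in\R^n$ is independent of $\bX$, then $\max_j|\ip{a}{\bX_j}|\le C\|a\|_n\tau_n$ with probability at least $1-2/p$. In particular,
\[
\lambda_n:=\max_j|\ip{\bve}{\bX_j}|=O_p(\tau_n).
\]
\end{lemma}

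\begin{proof}
A mean-zero variable with $E\exp(s_1x_j^2)\le L$ satisfies $Ee^{sx_j}\le e^{C_1s^2}$ for all real $s$, where $C_1$ depends only on $s_1$ and $L$ (\citealp[Proposition~2.5.2]{vershynin}). Conditionally on $a$, Chernoff's bound and a union bound give
\[
P\big(\max_j|\ip{a}{\bX_j}|>z\|a\|_n\big)\le2p\exp\{-nz^2/(4C_1)\}.
\]
Take $z=(8C_1)^{1/2}\tau_n$. For the last claim, $\|\bve\|_n=O_p(1)$ by Assumption~\ref{a2}.
\end{proof}

The other two lemmas are deterministic.

\begin{lemma}\label{lem:greedy}
If $\max_j\|\bX_j\|_n+\rho_1\tau_n\le2$, then $\|r_m\|_n^2-\|\bve\|_n^2\le16B^2/m$ for all $m\ge1$.
\end{lemma}

\begin{proof}
Put $a_k=\|r_k\|_n^2-\|\bve\|_n^2$ and $c_k=\max_j|\ip{r_k}{\bX_j}|$. Step $k+1$ removes from $r_k$ its projection on the selected orthogonalized column, and every denominator in \eqref{score} is at most $2$. Hence
\begin{equation}\label{gain}
a_k-a_{k+1}\ge\max_j\hat\mu_{k,j}^2\ge c_k^2/4 .
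\end{equation}
Since $r_k-\bve=\bX\beta-\bX\hat\beta_k$ and $r_k$ is orthogonal to $\bX\hat\beta_k$,
\[
a_k\le a_k+\|r_k-\bve\|_n^2=2\ip{r_k}{r_k-\bve}=2\ip{r_k}{\bX\beta}\le2Bc_k .
\]
If $a_m\le0$ there is nothing to prove. Otherwise $a_0\ge\dots\ge a_m>0$, and for $0\le k<m$,
\[
\frac1{a_{k+1}}-\frac1{a_k}\ge\frac{a_k-a_{k+1}}{a_k^2}\ge\frac1{16B^2}.
\]
Summing over $k$ gives $1/a_m\ge m/(16B^2)$.
\end{proof}

\begin{lemma}\label{lem:l1}
If $1\le m\le K_n$ and $b\in\R^p$ is $m$-sparse, then $d=b-\beta$ satisfies
\begin{equation}\label{l1}
\|d\|_1^2\le2(1+M)^2B^2+\frac{2m}{\delta}\|d\|_\Sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $J$ contain the support of $b$, with $1\le\sharp(J)\le m$. For $i\notin J$, define
\begin{equation}\label{wi}
w_i=e_i-\Gamma^{-1}(J)g_i(J),
\end{equation}
where the second vector is extended by zeros outside $J$. Then $\|w_i\|_1\le1+M$, and $z'\Sigma w_i=0$ for every $z$ supported on $J$. Comparing coordinates outside $J$, we see that $d=z-\sum_{i\notin J}\beta_iw_i$ for one such $z$. Consequently
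\[
\|d\|_1\le(1+M)B+\sqrt m\,\|z\|_2,\qquad \delta\|z\|_2^2\le\|z\|_\Sigma^2\le\|d\|_\Sigma^2,
\]
and \eqref{l1} follows.
\end{proof}

\subsection{Proof}\label{app:main}

\begin{proof}
Work on the event \eqref{cov}, whose probability tends to one, and let $1\le m\le K_n$. Taking $v=e_j$ in \eqref{cov} gives $\max_j\|\bX_j\|_n^2\le3/2+o(1)$, so Lemma~\ref{lem:greedy} applies. Substituting $r_m=\bve-\bX d_m$ in its conclusion yields
\[
\|\bX d_m\|_n^2\le\frac{16B^2}{m}+2\lambda_n\|d_m\|_1 .
\]
By \eqref{cov} with $v=d_m$,
\begin{align*}
\|d_m\|_\Sigma^2&\le\frac{32B^2}{m}+4\lambda_n\|d_m\|_1+2C\tau_n^{8/7}\|d_m\|_1^2\\
&\le\frac{32B^2}{m}+\frac{32m\lambda_n^2}{\delta}+\frac{\delta}{4m}\|d_m\|_1^2 .
\end{align*}
The second line uses $4\lambda_nz\le32m\lambda_n^2/\delta+\delta z^2/(8m)$, together with $2C\tau_n^{8/7}\le\delta/(8K_n)$, which holds because $K_n\tau_n^{8/7}\to0$. By Lemma~\ref{lem:l1}, the last term is at most $\delta(1+M)^2B^2/(2m)+\frac12\|d_m\|_\Sigma^2$. Rearranging,
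\begin{equation}\label{final}
\|d_m\|_\Sigma^2\le\frac{\{64+\delta(1+M)^2\}B^2}{m}+\frac{64m\lambda_n^2}{\delta}\qquad\text{for all }1\le m\le K_n .
\end{equation}
Since $\lambda_n^2=O_p(\log p_n/n)$ by Lemma~\ref{lem:noise}, the theorem follows from \eqref{risk}.
\end{proof}

\begin{remark}\label{rem:center}
Suppose the data are centered by their sample means. Then $\bY=\bX\beta+\bve$ still holds, with $\bve$ centered too. Lemma~\ref{lem:noise}, applied to the original columns with $a_t=\ve_t-\bar\ve$, gives the same bound on $\lambda_n$. With $a_t=1$ it gives $\max_j|\bar x_j|\le C\tau_n$. Centering therefore changes each entry of $\hat\Sigma$ by at most $C\tau_n^2$. This is absorbed in \eqref{cov}, and in \eqref{event} below, so all the proofs are unaffected. If the fitted intercept is included in the prediction, the risk increases by $(\bar\ve-\bar{\bx}'d_m)^2\le2\bar\ve^2+C\tau_n^2\|d_m\|_1^2$. By \eqref{l1}, this is $O_p(\tau_n^2)+o(1)\|d_m\|_\Sigma^2$ uniformly in $m$, and the rate is unchanged.
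\end{remark}

\section{Proof of Theorem \ref{thm2}}\label{app:B}

\begin{proof}
Fix $A>0$, and allow constants to depend on $A$. We work on the event where \eqref{cov} holds and
\begin{equation}\label{event}
\|\bve\|_n\le A,\qquad\lambda_n\le C\tau_n,\qquad\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le C\tau_n .
\end{equation}
The last bound is \eqref{net} with $q=1$ and $\theta=\tau_n$. This event has probability at least $1-E(\ve_1^2)/A^2-o(1)$. As $A$ is arbitrary, it suffices to prove the conclusion on it for large $n$.

Because $K_n\tau_n\le C$, inequalities \eqref{final} and \eqref{l1} give
\begin{equation}\label{bounded}
\|d_m\|_\Sigma^2\le C/m\quad(1\le m\le K_n),\qquad\|d_m\|_1\le C\quad(0\le m\le K_n).
\end{equation}
Also, $\sharp(N_n)\le B/\beta_{\min}=O(n^{\gamma/2})=o(K_n)$, so $d_m$ is $K_n$-sparse for $m\le K_n/2$. For $m=\lfloor K_n/2\rfloor$, Assumption~\ref{a5}(a) yields $\delta\|d_m\|_2^2\le C/m=o(\beta_{\min}^2)$. An index in $N_n\setminus\hat J_m$ would force $\|d_m\|_2\ge\beta_{\min}$. Hence $N_n\subseteq\hat J_m$, and $\tilde k_n\le K_n/2$.
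\end{proof}

\section{Proof of Theorem \ref{thm3}}

\begin{proof}
We remain on the event of Section~\ref{app:B}. Assumption~\ref{a6} gives $\tau_n=o(h_n)$ and $h_n=o(\beta_{\min}^2)$. By \eqref{cov}, Assumption~\ref{a5}(a) and $K_n\tau_n^{8/7}\to0$,
\begin{equation}\label{eig}
\|\bX v\|_n^2\ge\frac\delta4\|v\|_2^2\ge\frac{\delta}{4K_n}\|v\|_1^2\qquad\text{for every $K_n$-sparse }v .
\end{equation}

First let $0\le m<\tilde k_n$, and put $T=\sum_{j\notin\hat J_m}|\beta_j|\ge\beta_{\min}$. The vector $d_m$ is $K_n$-sparse and $\|d_m\|_2^2\ge\beta_{\min}T$. With $c_m$ as in the proof of Lemma~\ref{lem:greedy}, \eqref{eig} and \eqref{bounded} give
\[
\frac\delta4\beta_{\min}T\le\|\bX d_m\|_n^2=\ip{r_m}{\bX\beta}+\ip{\bve}{\bX d_m}\le c_mT+C\tau_n .
\]
Since $\tau_n=o(\beta_{\min}^2)$, it follows that $c_m\ge\delta\beta_{\min}/8$. By \eqref{gain}, $G_{m+1}\ge\delta\beta_{\min}/16$.

Next let $\tilde k_n\le m<K_n$, and write $J=\hat J_m$ and $j=\hat j_{m+1}$. We claim that $G_{m+1}\le C\tau_n$. If $j\in J$, then $G_{m+1}=0$. Otherwise $\bX_{j;m}^\perp=\bX(w_j+z)$, with $w_j$ as in \eqref{wi} and $z$ supported on $J$. The sample and population normal equations give $z'\hat\Sigma(w_j+z)=0$ and $z'\Sigma w_j=0$. Thus
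\[
\frac{\delta}{4K_n}\|z\|_1^2\le z'\hat\Sigma z=z'(\Sigma-\hat\Sigma)w_j\le C\tau_n\|z\|_1 ,
\]
so $\|z\|_1\le CK_n\tau_n\le C$. The $j$th entry of $w_j+z$ is $1$, so $\|\bX_{j;m}^\perp\|_n^2\ge\delta/4$ by \eqref{eig}. As $N_n\subseteq J$, the vector $\bX\beta$ is orthogonal to $\bX_{j;m}^\perp$, and therefore
\[
G_{m+1}=\frac{|\ip{\bve}{\bX(w_j+z)}|}{\|\bX_{j;m}^\perp\|_n}\le C\lambda_n\le C\tau_n .
\]

Finally, $G_m\le\|\bY\|_n\le2B+A$ for all $m$. Combining these bounds,
\[
\hat\triangle_m\ge c\beta_{\min}\ \ (m<\tilde k_n),\qquad
\hat\triangle_{\tilde k_n}\le\frac{Ch_n}{\beta_{\min}}=o(\beta_{\min}),\qquad
\hat\triangle_m\ge\frac12\ \ (m>\tilde k_n).
\]
Since $\beta_{\min}\le B$ and $\tilde k_n\le K_n-1$, the unique minimizer is $\tilde k_n$ for large $n$.
\end{proof}

\section{Proof of Proposition \ref{prop}}

\begin{proof}
Sections \ref{app:A} and \ref{app:B} use Assumption~\ref{a5}(b) only to obtain \eqref{l1}. We derive that inequality, with other constants, from Assumption~\ref{a5}(a). The argument is a random sparsification in the spirit of the transfer principle of \citet[Lemma~5.1]{oliveira}.

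Let $K=K_n$ and $k=\lfloor\delta K/8\rfloor$. Unit variances force $\delta<1$, and for large $n$ we have $k\ge\delta K/16\ge1$. With $b$ and $d$ as in Lemma~\ref{lem:l1}, we claim that
\begin{equation}\label{claim}
\frac\delta2\|d\|_2^2\le\|d\|_\Sigma^2+\frac{B^2}{k}.
\end{equation}
This is immediate if $p\le K$. Otherwise, choose a set $J$ of size $K$ containing the support of $b$. Write $d_S$ for $d$ with its entries outside $S$ set to zero. Let $S$ be a uniformly random subset of $J$ of size $K-k$, and put $u=Kd_S/(K-k)$. The weights $K\mathbf 1\{j\in S\}/(K-k)$ have mean $1$, variance $k/(K-k)$ and covariances $-k/\{(K-k)(K-1)\}$. Hence $E_*u=d_J$ and
\[
E_*\|u-d_J\|_\Sigma^2=\frac{k}{K-k}\cdot\frac{K\|d_J\|_2^2-\|d_J\|_\Sigma^2}{K-1}\le\frac\delta2\|d\|_2^2 .
\]
Since $\|d_{J^c}\|_1\le B$, the sampling used in Lemma~\ref{lem:cov}, rescaled and with $k$ draws, gives an independent $k$-sparse vector $w$ with $E_*w=d_{J^c}$ and $E_*\|w-d_{J^c}\|_\Sigma^2\le B^2/k$. The sum $u+w$ is $K$-sparse and has mean $d$, so
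\[
\delta\|d\|_2^2\le\delta E_*\|u+w\|_2^2\le E_*\|u+w\|_\Sigma^2\le\|d\|_\Sigma^2+\frac\delta2\|d\|_2^2+\frac{B^2}k .
\]
This proves \eqref{claim}. Together with $\|d\|_1\le B+\sqrt m\,\|d\|_2$ and $m/k\le16/\delta$, it gives
\[
\|d\|_1^2\le\Big(2+\frac{64}{\delta^2}\Big)B^2+\frac{4m}{\delta}\|d\|_\Sigma^2 .
\]
Thus \eqref{l1} holds with $(M,\delta)$ replaced by $(6/\delta,\delta/2)$.
\end{proof}

\end{document}
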